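# Learning Polyhedral Acceptance Regions in Subexponential Time Without a Margin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A set-valued classifier should cover each class with a prescribed probability and exclude as much else as it can. For linear acceptance regions in $\mathbb R^p$ and arbitrary distributions, known methods with such a guarantee take time exponential in $p$, even when the competing region covers its class completely. We give an algorithm that runs in time $\exp\{O(p^{7/8}\log^3(pK/\epsilon))\}$ per class. It controls the noncoverage rate, and its ambiguity is within $\epsilon$ of that of every polyhedron with $K$ facets outside which the class is rare. No margin, density or bound on numerical precision is assumed. As a consequence, intersections of polynomially many arbitrary halfspaces are PAC learnable in subexponential time under every distribution. Earlier subexponential algorithms for real inputs needed either a margin or a sublogarithmic number of halfspaces.

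**KEYWORDS:** Acceptance region learning; Forster transform; Intersections of halfspaces; Reliable learning; Set-valued classification

## 1. Introduction

When a wrong decision is costly, a classifier may report several plausible labels and leave the choice to an expert. Such a report is useful only to the extent that it rules labels out. Coverage can be secured for any score by calibration on held-out data. Finding the parts of a high-dimensional input space where a label can safely be ruled out is much harder, and the difficulty is computational.

Lei (2014) and Sadinle, Lei, and Wasserman (2019) formalized the goal as minimizing ambiguity under class-specific coverage constraints. Wang and Qiao (2022) proposed to learn the acceptance regions directly, without estimating class probabilities. Their ambiguity bound concerns the global minimizer of a nonconvex program, which their difference-of-convex algorithm is not guaranteed to find. For linear regions, exhaustive search takes time exponential in the dimension $p$. This raises the question of whether direct learning can beat exhaustive search without assumptions on the covariates.

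In this article, we show that it can when the competing region omits only points at which the class is rare. The competitor may be a halfspace or a polyhedron with very many facets. The main step uses no labels: in subexponential time we list regions, one of which lies almost entirely inside an unknown halfspace of nonnegligible probability.

A related problem is reliable learning (Kalai, Kanade, and Mansour 2012), for which Kanade and Thaler (2014) gave a subexponential algorithm for majorities. Another is PAC learning of an intersection of $K$ halfspaces. Alman, Patel, and Servedio (2026) learn any function of $K$ halfspaces in time $2^{\sqrt p(\log p)^{O(K)}}$, a bound that is subexponential only for $K=O(\log p/\log\log p)$. Patel and Vempala (2026) learn intersections with margin $\rho$ in time $\exp\{O(\sqrt{p\log(1/\rho)\log K})\}$, up to polynomial factors. This is exponential when $\rho=2^{-p}$. Two recent preprints treat two halfspaces (arXiv:2612.19653) and compositions of halfspaces on the Boolean cube (arXiv:2612.42369). To our knowledge, no $2^{o(p)}$ algorithm was known for $K=p$ arbitrary halfspaces in $\mathbb R^p$.

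Section 2 fixes the problem and notation. Section 3 describes the method, Section 4 states its guarantees, and Section 5 concludes. All proofs are in the supplementary materials at the end.

## 2. Background

We observe independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,k\}$. Write $\pi_j=\mathsf P(Y=j)$ and $\eta_j(x)=\mathsf P(Y=j\mid X=x)$. Acceptance regions $C_j$ define the classifier $\phi(x)=\{j:x\in C_j\}$, and the aim is to

$$\text{minimize }\ \mathsf E|\phi(X)|=\sum_j\mathsf P(X\in C_j)\quad\text{subject to}\quad \mathsf P(X\notin C_j\mid Y=j)\le\alpha_j. \tag{1}$$

Under continuity conditions, the solution consists of level sets $\{\eta_j\ge t_j\}$ (Sadinle, Lei, and Wasserman 2019).

**Definition 1.** A *$(K,\tau)$-polyhedron for class $j$* is an intersection of $K$ closed halfspaces outside which $\eta_j(X)\le\tau$ almost surely.

For $\tau=0$ this is any polyhedron that covers the class. Nothing is assumed about the labels inside it.

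We count operations on real numbers, and allow Gaussian and uniform sampling and standard matrix factorizations at polynomial cost. All implied constants are absolute, and $d_0$ is a sufficiently large absolute constant.

We write $f(x)=\langle f,x\rangle$ and $a_\pm=\max(\pm a,0)$. For a symmetric matrix, $M_+$ replaces the negative eigenvalues by zero. For $A\succeq0$, put $\|w\|_A^2=w^TAw$ and $\|x\|_{A^{-1}}=\sup\{u(x):\|u\|_A\le1\}$. The latter equals $(x^TA^\dagger x)^{1/2}$ on the range of $A$, is infinite elsewhere, and is nonincreasing in $A$.

We use the following algorithmic form of Forster's (2002) theorem.

**Fact 1** (Diakonikolas, Tzamos, and Kane 2023; see Theorem 8 of Alman, Patel, and Servedio 2026). *Given $n$ nonzero points in $\mathbb R^d$ and $\beta\in(0,1)$, a randomized algorithm running in time $\mathrm{poly}(nd/\beta)$ finds, with high probability, a subspace $V\neq\{0\}$ and an invertible linear map $F:V\to V$ with two properties. At least a fraction $\dim V/d$ of the points lie in $V$. For these points, the second moment matrix of $FX/\|FX\|$ has all its eigenvalues on $V$ within $(1\pm\beta)/\dim V$.*

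Call $x_1,\dots,x_n\in\mathbb R^d$ *isotropic* if $n^{-1}\sum_i x_ix_i^T=I$ and $|\|x_i\|^2-d|\le1/d$ for all $i$.

Apply Fact 1 with $\beta=d^{-3}$, remove the points in $V$, and repeat. Each output can be checked and recomputed if necessary. This splits a sample into at most $d\log n+1$ *pieces* of the form $V_l\setminus(V_1\cup\dots\cup V_{l-1})$. After a final whitening, each piece is isotropic in its own dimension under a map $x=F'X/\|FX\|$ with $F'$ linear. This map preserves halfspaces through the origin.

## 3. Learning Acceptance Regions by Exclusion

### 3.1. Formulation

We replace $X$ by $(X,1)$, padded with zeros to dimension $d=\max(p+1,d_0)$. The acceptance region is built by removing sets in which the class is rare. Candidates come from the *region search* of Section 3.3. Let $T$ be the exponent in Theorem 1 for accuracy $\epsilon/4$, and put $b=\epsilon^2e^{-T}$.

**Algorithm 1** (class $j$, level $\tau_j$, failure probability $\zeta$). Start with $C=\mathbb R^p$ and repeat the following steps.

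1. Run the region search $\lceil2e^T\log\{18k/(\zeta b)\}\rceil$ times on the law of $X$ given $X\in C$. Abandon any run that consumes more than $2e^T/\epsilon$ observations.
2. For each candidate $B$, use fresh data to estimate, to within $b/4$,
$$\Delta(B)=(\tau_j+\epsilon)\mathsf P(X\in B\cap C)-\mathsf P(Y=j,\ X\in B\cap C).$$
3. If some estimate is at least $b/2$, remove one such $B$ from $C$. Otherwise return $\widehat C_j=C$.

### 3.2. Choice of Search Directions

Here is the idea behind the search. Let $H=\{w(x)<0\}$ be the unknown halfspace. We repeatedly condition on regions that raise the probability of $H$. Random guesses are allowed, provided that raising this probability by a factor $e^g$ costs only about $gd^{7/8}$ guessed bits.

Put a sample in isotropic position. If the points of $H$ differ appreciably from the whole sample in mean or second moment, a random linear or quadratic cut gives such an increase.

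If they do not, we can exploit the agreement. Suppose the points of $H$ lie extremely close to its boundary. Then $w$ is almost nonnegative on the sample, and a hinge-loss program recovers it approximately from only $O(d^{1/8})$ guessed coordinates. This exposes the points farthest from the boundary, which we delete.

Without a margin, the remaining points can occupy arbitrarily many scales, and we cannot afford a guess at each one. We therefore also delete, without guessing, every point whose leverage has increased. A determinant argument shows that few corrections are needed to keep this rule from deleting points of $H$.

### 3.3. Implementation Algorithms

Fix an accuracy $\epsilon$ and put $\Lambda=2d/\epsilon$. The **region search** chooses a number of rounds uniformly between $1$ and $\lceil80d^{7/8}\log(1/\epsilon)\rceil+1$. It returns the intersection of the regions found in these rounds.

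A **round** draws $\lceil\Lambda^{40}\rceil$ points from the input distribution conditioned on the earlier regions, by rejection sampling. It splits them into pieces, picks a piece uniformly, runs Algorithm 2 on it, and intersects the result with the piece.

Within a piece, $d$ and $n$ denote its own dimension and size, and $x_1,\dots,x_n$ are its isotropic points. The value of $\Lambda$ is unchanged. Let $\mu$ be the uniform law on the points, and set

$$r=d^{1/8},\qquad\kappa=d^{-1/4},\qquad\theta=\Lambda^{-5}.$$

We need one primitive. A *support-vector guess* in an $h$-dimensional space $W$ of linear functions picks $h+1$ points with replacement and gives them random signs. Among the functions $u(x)-a$ with $u\in W$ that take these values $\pm1$, it finds the one of least norm and returns its negative set.

Any subset of the points of the form $\{u(x)<a\}$ is reproduced with probability at least $(2n)^{-h-1}$. Indeed, such a subset is strictly separable. The hard-margin support vector machine, with the intercept included in the norm, is the least-norm solution of at most $h+1$ of its active constraints.

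**Algorithm 2** (one piece). If $d<d_0$, return a support-vector guess in $\mathbb R^d$. Otherwise choose one of the following uniformly.

- Return $\{\xi(x)>0\}$ with $\xi\sim N(0,I)$.
- Return $\{\langle x,x_a\rangle^2\ge\langle x_i,x_a\rangle^2\}$ with $a$ and $i$ uniform.
- Run Algorithm 3.

**Algorithm 3** (peeling). Choose $h\in\{0,\dots,\lfloor8r\rfloor\}$ and then a set $J$ of $h$ coordinates uniformly. Put

$$U=\{f:f_J=0\},\qquad c=\mathsf E_\mu x+\sigma\xi,\qquad\sigma=(144\,d\log n)^{-1/2},\qquad\xi\sim N(0,I).$$

Maintain a set $G$ of surviving points, initially all of them, and a matrix $N$, initially zero. To *cut* by a region is to intersect $G$ with it. For a set $S$ of points, write $\Sigma_S=\mathsf E_\mu[1_Sxx^T]$. At each pass define

$$A=\Sigma_G+N,\quad M=I-\Sigma_G,\quad Q=(M-\tfrac{\kappa}{20}I)_+,\quad s(x)=\|x\|_{A^{-1}}^2-x^T(I+N)^{-1}x.$$

Then perform the first applicable step.

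1. If $\|Q\|_F^2\ge2r$, return the intersection of all cuts with $\{x^TQx\ge x_i^TQx_i\}$, where $i$ is uniform.
2. With probability $1/n$, *mark* a uniform point $x\in G$ by adding $xx^T/(2d)$ to $N$.
3. If some point of $G$ has $s(x)>\kappa d$, cut by $\{s\le\kappa d\}$.
4. Otherwise put $W=\{u:u^TAf=0\text{ for all }f\in U\}$, and choose one of the following uniformly.
   - (a) Return a support-vector guess in $W$.
   - (b) Restrict the current distribution to the piece and to $x\in\operatorname{range}A$. Within this set, return the output of Algorithm 4 for $Z=(A^\dagger)^{1/2}x/\|x\|_{A^{-1}}$ and $\gamma=\Lambda^{-12}$.
   - (c) Draw $\hat u$ uniformly from $\{u\in W:\|u\|_A\le2\}$, modulo $\ker A$. Use the projected subgradient method to find $\hat f$ that minimizes
$$\Psi(f)=\langle f,c\rangle+\Lambda\,\mathsf E_\mu\big[1_G\,\{\hat u(x)+f(x)\}_-\big]$$
to within $\theta$ over $\{f\in U:\|f\|\le4\Lambda\}$. Cut by $\{|\hat u(x)+\hat f(x)|\le1/10\}$.

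**Algorithm 4** (a random unit vector $Z\in\mathbb R^d$ and a margin $\gamma$). Put $v=(Z,1)$ and

$$\varrho=\frac1{\pi\sqrt{d+1}},\qquad L=\Big\lceil\frac{\log(512\gamma^{-6})}{\log(1+\varrho)}\Big\rceil,\qquad\lambda=2^{-L}\gamma^3/16.$$

Let $B_0$ be the whole space. For $i=0,\dots,L-1$, use fresh draws to obtain a positive definite $S_i$ with $0\preceq S_i-\mathsf E[1_{B_i}vv^T]\preceq\lambda I$. Draw $\xi_i\sim N(0,S_i^{-1})$ and set $B_{i+1}=B_i\cap\{\xi_i(v)>0\}$. Return $B_L$.

A search that meets an undefined step, or exceeds the time bound of Theorem 1, returns the empty set.

### 3.4. Relation with Earlier Methods

Alman, Patel, and Servedio (2026) combine a Forster transform with a lucky Gaussian cut. They obtain a region on whichever side of a hyperplane has a margin. We need a prescribed side, which may have none. Algorithm 4 is an iterated form of their cut. It also draws on random hyperplane rounding (Goemans and Williamson 1995) and on the amplification in Lovett (2016).

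Algorithm 1 is a standard covering scheme, as in Patel and Vempala (2026) and Diakonikolas, Gouleakis, and Tzamos (2019). Deleting points of high leverage goes back to Blum et al. (1998) and Dunagan and Vempala (2004). Reweighting by squares appears in Barak, Kothari, and Steurer (2017). Recovery from nonnegativity and few measurements appears in Donoho and Tanner (2005). The new part is Algorithm 3 and the bound on its number of guesses.

## 4. Theoretical Studies

We first state the geometric result, and then its consequences for coverage and ambiguity.

### 4.1. Regions Inside an Unknown Halfspace

**Theorem 1.** *For $d\ge d_0$ and $\epsilon\in(0,1/2)$, there is $T=O(d^{7/8}\log^3(d/\epsilon))$ with the following property. Let $\mathsf Q$ be any distribution on $\mathbb R^d\setminus\{0\}$, and let $H=\{w(x)<0\}$ satisfy $\mathsf Q(H)\ge\epsilon$. The region search uses at most $e^T$ unlabeled draws and operations. With probability at least $e^{-T}$, it returns a region $B$ with*

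$$\mathsf Q(B)\ge e^{-T},\qquad\mathsf Q(H\mid B)\ge1-\epsilon.$$

The exponent is polylogarithmic in $1/\epsilon$. This is what permits many facets, since each of them may exclude very little probability.

### 4.2. Finite-Sample Coverage and Ambiguity

**Theorem 2.** *Let $(X,Y)$ have any distribution, let $\tau_j\in[0,1]$, and let $\epsilon,\zeta\in(0,1/2)$. Running Algorithm 1 for all classes takes at most*

$$k\log^2(k/\zeta)\,\exp\{O(p^{7/8}\log^3(p/\epsilon))\}$$

*observations and operations. With probability at least $1-\zeta$, the following hold for every $j$.*

*(i) $\mathsf P(Y=j,\ X\notin\widehat C_j)\le(\tau_j+\epsilon)\,\mathsf P(X\notin\widehat C_j)$.*

*(ii) $\mathsf P(X\in\widehat C_j\setminus C_j)\le K\epsilon$ for every $K$ and every $(K,\tau_j)$-polyhedron $C_j$ for class $j$.*

Part (i) holds whether or not a useful polyhedron exists.

**Corollary 1.** *If $\tau_j+\epsilon\le\pi_j\alpha_j$ for all $j$, then with probability at least $1-\zeta$ the resulting classifier $\widehat\phi$ satisfies all the constraints in (1). On the same event, for all $(K,\tau_j)$-polyhedra $C_j$,*

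$$\mathsf E|\widehat\phi(X)|\le\sum_j\mathsf P(X\in C_j)+kK\epsilon.$$

**Corollary 2.** *Let binary labels indicate membership in an intersection of $K$ closed halfspaces in $\mathbb R^p$. Allow the label at each point to be flipped with a probability that may depend on the point and is at most a known $\tau<1/2$. Under every distribution, error at most $\tau+\epsilon$ is attained with probability at least $1-\zeta$ in time*

$$\log^2(1/\zeta)\,\exp\{O(p^{7/8}\log^3(pK/\epsilon))\}.$$

The case $\tau=0$ is ordinary PAC learning. The time is $2^{o(p)}$ even for $K=\exp(p^a)$ with $a<1/24$.

**Remark 1.** The results have two limitations. First, the exponent $7/8$ is not shown to be optimal. The statistical query lower bound for intersections of halfspaces is $2^{\Omega(\sqrt p)}$ (Klivans and Sherstov 2007). Second, the Bayes threshold satisfies $t_j\ge\pi_j\alpha_j$. Corollary 1 therefore competes with polyhedra containing a more conservative level set than the solution of (1), and not with every polyhedron of noncoverage $\alpha_j$.

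## 5. Conclusion

Coverage and low ambiguity relative to polyhedra can be obtained together in subexponential time, with no condition on the covariates. The algorithm is not a practical one. Its sample size is comparable to its running time, and its output is not a polyhedron. It remains open whether the exponent can be lowered to $1/2$, and whether a polynomial sample suffices.

## Supplementary Materials

### S1. The Case of a Margin

**Lemma 1.** *Let $\gamma\le1/2$, and suppose $\mathsf P(u(Z)\le-\gamma)\ge\gamma$ for a unit vector $u$. Algorithm 4 runs in time $\gamma^{-O(\sqrt d)}$. With probability at least $\gamma^{O(\sqrt d)}$, its output satisfies $\mathsf P(B_L)\ge\gamma^{O(\sqrt d)}$ and $\mathsf P(u(Z)\ge0\mid B_L)\le\gamma$.*

*Proof.* First suppose that all the $S_i$ are as specified. Put $a=(-u,-\gamma/2)$ and $\ell=a(v)$, so that $|\ell|\le2$. Define

$$P_i=\mathsf E[1_{B_i}\ell_+^2],\qquad N_i=\mathsf E[1_{B_i}\ell_-^2].$$

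Then $P_0\ge\gamma^3/4$ and $N_0\le4$.

Condition on $\xi_i(S_ia)>0$ at every step. Each of these events has probability $1/2$ given the past. A point with $R=\|v\|_{S_i^{-1}}$ now survives step $i$ with probability

$$\frac12+\frac1\pi\arcsin\frac{\ell}{R\|a\|_{S_i}}.$$

We have $\mathsf E[1_{B_i}R^2]\le d+1$ and $\|a\|_{S_i}^2\le P_i+N_i+2\lambda$. Hölder's inequality gives $\mathsf E[1_{B_i}\ell_+^3/R]\ge P_i^{3/2}/\sqrt{d+1}$, and likewise for $\ell_-$.

Hence, given the past and $S_i$, we always have $2\mathsf EP_{i+1}\ge P_i$ and $2\mathsf EN_{i+1}\le N_i$. Moreover,

$$2\mathsf EP_{i+1}\ge(1+\varrho)P_i\ \text{ if }P_i\ge\max(N_i,\lambda),\qquad 2\mathsf EN_{i+1}\le(1-\varrho)N_i\ \text{ if }N_i\ge\max(P_i,\lambda).$$

Let $K_i=(1+\varrho)^i\gamma^3/32$ and $\Phi_i=(P_i-K_iN_i)_+$. If $\Phi_i>\lambda$, one of the two displayed cases applies, and Jensen's inequality gives $2\mathsf E\Phi_{i+1}\ge\Phi_i$. Thus $2\mathsf E\Phi_{i+1}\ge\Phi_i-\lambda$ in all cases.

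Since $\Phi_0\ge\gamma^3/8$, we obtain $\mathsf E\Phi_L\ge\lambda$. Since $\Phi_L\le4$, the event $\Phi_L\ge\lambda/2$ has probability at least $\lambda/8$. On this event $\mathsf P(B_L)\ge\lambda/8$, and

$$\tfrac{\gamma^2}{4}\,\mathsf P(B_L,\ u(Z)\ge0)\le N_L\le P_L/K_L\le\tfrac{\gamma^3}{4}\,\mathsf P(B_L).$$

Without the conditioning, the success probability is at least $2^{-L}\lambda/8$, and $L=O(\sqrt d\log(1/\gamma))$.

Finally, take $S_i$ to be an empirical second moment plus $\lambda I/2$. By Hoeffding's inequality, $\mathrm{poly}(d/\lambda)$ draws make the probability of any inaccurate $S_i$ at most $2^{-L}\lambda/16$. ∎

### S2. Analysis of One Piece

Call a set *elementary* if it is a Boolean combination of two inequalities of degree at most two in the original variable $X$. Every cut above is elementary, and so are subspaces, their complements and support-vector guesses.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be isotropic, with $n\le\Lambda^{41}$. Write $z=w(x)$. Suppose a fraction $\rho\ge d/\Lambda$ of the points have $z<0$, and let $\nu$ be the uniform law on them. For some $m=O(d^{7/8}\log^2\Lambda)$, Algorithm 2 satisfies at least one of the following.*

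*(I) For $g=d^{-7/8}/8$ or $g=d^{-1/4}/40$, with probability at least $e^{-gm}$ it returns $B$ with $\nu(B)-(1+g)\mu(B)\ge d^{-2}$.*

*(II) With probability at least $e^{-m}$, it returns $B$ with $\mu(B)\ge\Lambda^{-7}$ and $\mu(B,\ z\ge0)=0$.*

*(III) With probability at least $e^{-m}$, it reaches step 4(b) with $\|w\|_A>0$ and $\mu(z\le-\Lambda^{-7}\|w\|_A\|x\|_{A^{-1}})\ge\Lambda^{-7}$.*

*In (I) and (II), the event includes that $B$ is an intersection of $O(d\log\Lambda)$ elementary sets.*

*Proof.* For $d<d_0$, the support-vector guess gives (II). Assume $d\ge d_0$, and note that $d\le n$ and $d\le\Lambda$.

We will twice use the following consequence of integrating over level sets. If $0\le\omega\le1$ and

$$\mathsf E_\nu\omega-(1+g)\mathsf E_\mu\omega\ge d^{-2},\tag{2}$$

then the inequality in (I) holds for some set $\{\omega\ge\omega(x_i)\}$ with $\omega(x_i)>0$.

**Step 1: different means.** Suppose $\|\mathsf E_\nu x-\mathsf E_\mu x\|\ge r/\sqrt d$, and let $e$ be the unit vector in this direction. Put $D=\nu(\xi(x)>0)-\mu(\xi(x)>0)$. For fixed $x$,

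$$\mathsf E_\xi[\xi(e)1\{\xi(x)>0\}]=\frac{e(x)}{\sqrt{2\pi}\,\|x\|}.$$

By isotropy, $x/\|x\|$ is within $d^{-2}$ of $x/\sqrt d$. Hence $\mathsf E[\xi(e)D]\ge r/(3d)$, and so $\mathsf ED^2\ge r^2/(9d^2)$.

The variable $D$ is symmetric and $|D|\le1$. Therefore $D\ge r/(4d)$ with probability at least $r^2/(50d^2)$. This gives (I) with $g=r/(8d)=d^{-7/8}/8$.

**Step 2: different second moments.** Suppose $E=\mathsf E_\nu xx^T-I$ has $\|E\|_F^2\ge r$. Isotropy gives $|\operatorname{tr}E|\le1/d$. Take $\omega(x)=\langle x,x_a\rangle^2/(4d^2)$ and the same $g$. The left side of (2), averaged over $x_a\sim\nu$, equals

$$\frac{\|E\|_F^2+\operatorname{tr}E-g(d+\operatorname{tr}E)}{4d^2}\ge d^{-2}.$$

Some pair $(a,i)$ therefore works. It is chosen with probability $1/(3n^2)$, which gives (I).

From now on, assume that neither step applies.

**Step 3: protected points.** Let $\delta_0$ be the smallest value of $-z$ on the support of $\nu$ for which $\nu(z<-\delta_0)\le\theta$. Then $\nu(z\le-\delta_0)>\theta$. Consider the bands $2^l\delta_0\le-z<2^{l+1}\delta_0$ for $0\le l<l_0=\lceil8\log_2\Lambda\rceil$.

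- *Band case.* Some band $l$ has $\nu$-mass at least $\theta/(2l_0)$. Put $\delta=2^{l+1}\delta_0$.
- *Deep case.* No band does. Put $\delta=\delta_0$, and note that $\nu(z\le-\Lambda^8\delta)\ge\theta/2$.

In both cases $\nu(z<-\delta)\le\theta$. Call the points with $-\delta\le z<0$ *protected*. They have $\mu$-mass at least $\rho/2$. Let $\nu_0$ be their uniform law and $\Sigma_0$ its second moment matrix. Since $\nu_0$ is within $\theta$ of $\nu$ in total variation,

$$\|\mathsf E_{\nu_0}x-\mathsf E_\mu x\|\le2r/\sqrt d,\qquad\|\Sigma_0-I\|_F^2\le2r.\tag{3}$$

**Step 4: the initial guesses.** We claim that with probability $\exp\{-O(r^2\log n)\}$, every $f\in U$ satisfies

$$f^T\Sigma_0f\ge\frac{\|f\|^2}{8d^2},\qquad\|f\|\le d^2\big\{\langle f,c\rangle+2\mathsf E_{\nu_0}f(x)_-\big\}.\tag{4}$$

Let $\mathcal N$ be the span of the eigenvectors of $\Sigma_0$ with eigenvalue below $1/2$. By (3), $\dim\mathcal N\le8r$. Suppose that $h=\dim\mathcal N$, and that $J$ indexes a minor of largest absolute value in a basis matrix of $\mathcal N$. This has probability at least $d^{-8r-1}$.

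By Cramer's rule, $\|u\|\le d\|u_J\|$ for $u\in\mathcal N$. For $f\in U$, let $f_\perp$ be its projection on $\mathcal N^\perp$. Since $f_J=0$, we get $\|f\|\le2d\|f_\perp\|$, which proves the first inequality. Also,

$$\tfrac12\|f_\perp\|^2\le f_\perp^T\Sigma_0f\le\sqrt{2d}\,\|f_\perp\|\,\mathsf E_{\nu_0}|f(x)|.$$

Hence $\mathsf E_{\nu_0}|f(x)|\ge\|f\|/(6d^{3/2})$.

Let $\Gamma$ invert $\Sigma_0$ on $\mathcal N^\perp$ and vanish on $\mathcal N$. Let $\Pi$ project onto $\mathcal N$. Consider the symmetric set

$$\mathcal K=\{y:\ \sigma|x_i^T\Gamma y|\le\tfrac12\text{ for all }i,\quad\sigma\|\Pi y\|\le d^{-3}\}.$$

Under $N(0,I)$, its two conditions are independent. The first has probability at least $1/2$ by a union bound, since $\|\Gamma x_i\|^2\le8d$. The second has probability at least $(d^{-4}/2)^h$.

Translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$. By (3), with probability $\exp\{-O(r^2\log n)\}$ we therefore have $c=\mathsf E_{\nu_0}x+\sigma y$ for some $y\in\mathcal K$. Then

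$$c=\mathsf E_{\nu_0}[(1+\sigma x^T\Gamma y)x]+\sigma\Pi y,$$

and the weights lie in $[1/2,3/2]$. Consequently

$$\langle f,c\rangle\ge\tfrac12\mathsf E_{\nu_0}|f(x)|-2\mathsf E_{\nu_0}f(x)_--d^{-3}\|f\|,$$

which proves (4). We condition on these guesses.

As long as $G$ contains all protected points, $A\succeq(\rho/2)\Sigma_0$. Then $\|w\|_A>0$, and

$$\|f\|\le4\Lambda\|f\|_A\qquad(f\in U).\tag{5}$$

It follows that $\dim W=h$, and that there is an $A$-orthogonal decomposition $w=u+f$ with $u\in W$ and $f\in U$.

**Step 5: guided runs.** Call a run of Algorithm 3 *guided* if its random choices obey the following rules.

- It marks a point exactly when some protected point has $s(x)>\kappa d$, and it then marks such a point.
- In step 4, if $\|w\|_A\le\delta/\theta$, it takes (a) in the deep case and (b) in the band case.
- Otherwise it takes (c). After rescaling $w$ and $\delta$ so that $\|w\|_A=1$, its guess satisfies $\|\hat u-u\|_A\le\theta$.

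In a guided run, step 3 deletes no protected point. We show the same for step 4(c), using the rescaling above, under which $\delta<\theta$.

In step 4, every $x\in G$ has $\|x\|_{A^{-1}}^2\le\|x\|^2+\kappa d\le2d$. On $G$ we thus have $|z|\le\sqrt{2d}$ and $|\hat u(x)-u(x)|\le\theta\sqrt{2d}$. Since $\mu(z<-\delta)\le\theta$,

$$\mathsf E_\mu[1_G\{\hat u(x)+f(x)\}_-]\le\theta d.$$

On protected points, $\hat u(x)+f(x)\le\theta d$.

By (5), $f$ is feasible for the program in step 4(c). Put $e=\hat f-f$. Since $\Lambda\rho/2\ge2$,

$$\theta\ge\Psi(\hat f)-\Psi(f)\ge\langle e,c\rangle+2\mathsf E_{\nu_0}e(x)_--2\theta d-\Lambda\theta d.$$

Now (4) gives $\|e\|\le2\Lambda\theta d^3\le2/\Lambda$. Therefore

$$|\hat u(x)+\hat f(x)-z|\le\sqrt{2d}\,(\theta+2/\Lambda)\le1/20\qquad(x\in G).\tag{6}$$

Protected points have $|z|<\theta$, so they survive the cut.

**Step 6: there are few marks.** Consider the first $t$ marks of a guided run. Let $y_1,\dots,y_t$ be the marked points divided by $\sqrt{2d}$, and let $Y$ be the matrix with these columns. Let $N_l=\sum_{i\le l}y_iy_i^T$. Let $\Sigma_*$ and $Q_*$ be the values of $\Sigma_G$ and $Q$ at the $t$th mark, so that $\|Q_*\|_F^2<2r$.

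Marked points are never deleted. Hence each $y_l$ lies in the range of $\Sigma_*$ and satisfies $y_l^T\Sigma_*^\dagger y_l\le n$. Since $\Sigma_G$ decreases over time,

$$y_l^T(\Sigma_*+N_{l-1})^\dagger y_l\ge y_l^T(I+N_{l-1})^{-1}y_l+\kappa/2.$$

The first term on the right is at most one. The matrix determinant lemma now gives

$$t\log(1+\kappa/4)\le\log\det(I_t+Y^T\Sigma_*^\dagger Y)-\log\det(I_t+Y^TY).\tag{7}$$

To bound the right side, apply $(1-a)^{-1}\le1+2a$ to the eigenvalues $a\le1/2$ of $I-\Sigma_*$. This yields

$$\Sigma_*^\dagger\preceq(1+\kappa/10)I+2Q_*+R_*,$$

where $R_*$ is the part of $\Sigma_*^\dagger$ on the remaining eigenvectors. On each of these, $Q_*$ has eigenvalue above $1/4$. Hence $\operatorname{rank}R_*\le32r$.

The matrix $Y(I_t+Y^TY)^{-1}Y^T$ has rank at most $t$ and operator norm at most one. Its inner product with $Q_*$ is therefore at most $\sqrt{2rt}$.

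For $X_1,X_2\succeq0$, we have $\log\det(I+X_1+X_2)\le\operatorname{tr}X_1+\log\det(I+X_2)$. Apply this to (7) after conjugating by $(I_t+Y^TY)^{-1/2}$, taking for $X_2$ the term containing $R_*$. We obtain

$$\frac{\kappa t}{5}\le\frac{\kappa t}{10}+2\sqrt{2rt}+32r\log(1+tn).$$

Thus a guided run has at most $t_0=O(r\kappa^{-2}\log n)=O(d^{5/8}\log\Lambda)$ marks.

**Step 7: there are few hinge programs.** Let $S$ be the set deleted by one execution of step 4(c), and again take $\|w\|_A=1$. Write

$$Aw=v+\mathsf E_\mu[1_{G\setminus S}\,zx]+Nw,\qquad v=\mathsf E_\mu[1_S\,zx].$$

In the norm $\|\cdot\|_{A^{-1}}$, the left side has length one. By (6), $|z|\le0.15$ on $G\setminus S$, so the second term on the right has length at most $0.15$. The third has length at most $\|w\|_N\le\theta\sqrt{t_0}\le0.1$. Hence $\|v\|_{A^{-1}}\ge3/4$.

Because $A\preceq I+N$, the function $\sqrt s$ is a seminorm on the range of $A$. It is at most $\sqrt{\kappa d}$ on $G$. Using $\mathsf E_\mu[1_Sz^2]\le1$ and the Cauchy–Schwarz inequality,

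$$\tfrac12\le\|v\|^2+s(v)\le\|\Sigma_S\|_F+\kappa d\,\mu(S).\tag{8}$$

Just before any execution of step 4(c), we have $\|M\|_F\le\sqrt{2r}+\kappa\sqrt d/20\le d^{1/4}$. The sets deleted by the earlier executions are disjoint, and the matrices $\Sigma_S$ are positive semidefinite. Thus

$$\sum_S\|\Sigma_S\|_F^2\le\|M\|_F^2\le\sqrt d,\qquad\sum_S\kappa d\,\mu(S)\le2\kappa\operatorname{tr}M\le2\sqrt d.$$

One of the last two terms in (8) is at least $1/4$. Therefore step 4(c) is executed at most $25\sqrt d$ times.

By (8), each execution deletes a point, as does each execution of step 3. A guided run thus terminates, after at most $n+1$ passes without a mark. These bounds hold along every guided history, so the run is guided with probability at least

$$\tfrac13\,n^{-2t_0}(1-1/n)^{n+1}\{(\theta/2)^h/3\}^{25\sqrt d}=\exp\{-O(d^{5/8}\log^2\Lambda)\}.\tag{9}$$

**Step 8: the three exits.** Suppose a guided run ends in step 1. Put $\omega=1_G\,x^TQx/(2d\operatorname{tr}Q)$. By the definition of $Q$,

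$$\mathsf E_\mu[1_G\,x^TQx]=\operatorname{tr}\{Q(I-M)\}=(1-\kappa/20)\operatorname{tr}Q-\|Q\|_F^2.$$

All protected points lie in $G$, and $\|\Sigma_0-I\|_F\le\|Q\|_F$ by (3). Hence

$$\mathsf E_{\nu_0}[1_G\,x^TQx]\ge\operatorname{tr}Q-\|Q\|_F^2.$$

It follows that $\mathsf E_\nu\omega-\mathsf E_\mu\omega\ge\kappa/(40d)-\theta$, while $\mathsf E_\mu\omega\le1/(2d)$. So (2) holds with $g=\kappa/40$, and a suitable index is chosen with probability at least $1/n$.

Between consecutive marks, $s$ is pointwise nondecreasing, so the cuts of step 3 are nested. The returned region is therefore an intersection of at most $t_0+25\sqrt d+2$ elementary sets.

Suppose the run ends in step 4(a). By (5), at all $n$ points,

$$|z-u(x)|=|f(x)|\le4\Lambda\sqrt{2d}\,\delta/\theta\le\Lambda^7\delta.$$

The set $\{u(x)<-\Lambda^7\delta\}$ thus contains no point with $z\ge0$, and it contains every point with $z\le-\Lambda^8\delta$. Its mass is at least $\rho\theta/2\ge\Lambda^{-7}$. The support-vector guess reproduces it with probability at least $(2n)^{-h-1}$. This is the event in (II).

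Suppose the run ends in step 4(b). The points of the chosen band are protected and have mass at least $\rho\theta/(2l_0)\ge\Lambda^{-7}$. They satisfy $z\le-\delta/2\le-\theta\|w\|_A/2$ and $\|x\|_{A^{-1}}\le\sqrt{2d}$. This is the event in (III).

By Step 4 and (9), one of these three events has probability $\exp\{-O(d^{5/8}\log^2\Lambda)\}$. Since $d^{5/8}=\kappa d^{7/8}$, the lemma follows. ∎

### S3. Proof of Theorem 1

Here $d$ is again the ambient dimension. We first show that there is $m=O(d^{7/8}\log^2\Lambda)$ such that a round, run on any $\mathsf Q$ with $\mathsf Q(H)\ge\epsilon$, satisfies one of two alternatives.

- *Finish.* With probability at least $e^{-m}$, its region has $\mathsf Q(B)\ge e^{-m}$ and $\mathsf Q(H\mid B)\ge1-\epsilon$.
- *Advance.* For some $g\ge d^{-7/8}/80$, with probability at least $e^{-gm}$ its region has $\mathsf Q(B)\ge\Lambda^{-7}$ and $\mathsf Q(H\mid B)\ge e^g\mathsf Q(H)$.

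Intersections of $O(d\log\Lambda)$ elementary sets have VC dimension $O(d^3\log^2\Lambda)$ (Blumer et al. 1989). With probability at least $1/2$, the empirical law $\mathsf Q_n$ is therefore within $\Lambda^{-14}$ of $\mathsf Q$ on all of them. Fix such a sample.

There are at most $\Lambda^2$ pieces $D$, and the numbers $\mathsf Q_n(D\mid H)-(1-d^{-2})\mathsf Q_n(D)$ sum to $d^{-2}$. So some piece satisfies

$$\mathsf Q_n(H\mid D)\ge(1-d^{-2})\mathsf Q_n(H)\ge d/\Lambda,\qquad\mathsf Q_n(D\cap H)\ge\Lambda^{-4}.$$

It is chosen with probability at least $\Lambda^{-2}$. Apply Lemma 2 to it.

In case (I), the gain $g_1$ is at least $d^{-7/8}/40$, and $\mathsf Q_n(B\cap D\cap H)\ge\Lambda^{-6}$. Passing to $\mathsf Q$ gives $\mathsf Q(B\cap D)\ge\Lambda^{-7}$ and

$$\mathsf Q(H\mid B\cap D)\ge(1+g_1)(1-2d^{-2})\mathsf Q(H)\ge e^{g_1/2}\mathsf Q(H).$$

This is an advance.

In case (II), $\mathsf Q_n(B\cap D)\ge\Lambda^{-11}$ and $\mathsf Q((B\cap D)\setminus H)\le\Lambda^{-14}$. This is a finish.

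In case (III), the points of $D$ with the stated margin have $\mathsf Q$-mass at least $\Lambda^{-12}$. Lemma 1 applies with the unit vector $A^{1/2}w/\|w\|_A$, in the coordinates of the piece, and gives a finish.

The case and the value of $g_1$ depend on the sample, but there are at most $2d+2$ possibilities. One of them occurs with probability at least $1/(4d+4)$. Increasing the constant in $m$ absorbs all these polynomial factors, which proves the two alternatives.

Now run rounds indefinitely. We claim that with probability at least $e^{-m}\mathsf Q(H)^m$, they begin with a sequence of advances followed by a finish. Use induction on $\lceil80d^{7/8}\log\{1/\mathsf Q(H)\}\rceil$, which every advance decreases. If the first alternative holds, the claim is immediate. It must hold when $\mathsf Q(H)=1$. Under the second alternative, the probability is at least

$$e^{-gm}\cdot e^{-m}\{e^g\mathsf Q(H)\}^m=e^{-m}\mathsf Q(H)^m.$$

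Such a sequence has at most $T_0=\lceil80d^{7/8}\log(1/\epsilon)\rceil+1$ rounds, and the search guesses its length with probability $1/T_0$. The final intersection has mass at least $\Lambda^{-7T_0}e^{-m}$.

Along such a sequence, each round uses $\Lambda^{O(\sqrt d)}$ accepted draws and operations. Every set used for rejection sampling has mass at least $\Lambda^{-7T_0-12}$. Given the accepted draws, the numbers of trials are geometric. By Markov's inequality, a time limit of $\Lambda^{O(T_0)}$ reduces the success probability by at most half.

The resulting probability is at least $e^{-m}\epsilon^m/(2T_0)$. All three bounds in the theorem therefore hold with $T=O(d^{7/8}\log^3\Lambda)$. ∎

### S4. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* By Hoeffding's inequality, $e^{O(T)}\log(k/\zeta)$ observations make all the estimates in an iteration accurate, except with probability $\zeta b/(18k)$.

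When they are accurate, every removed region has $\Delta(B)\ge b/4$. The sets $B\cap C$ are disjoint, so these values sum to at most $2$. There are thus at most $9/b$ iterations, which gives the time bound. Summing the inequalities $\Delta(B)\ge0$ proves (i).

For (ii), suppose that at the start of an iteration some open halfspace $H$ has $\mathsf P(X\in C\cap H)>\epsilon$, with $\eta_j\le\tau_j$ almost surely on $H$. Fix one such $H$ before the fresh draws are made.

Apply Theorem 1 with accuracy $\epsilon/4$, and use Markov's inequality for the sampling limit. With probability at least $e^{-T}/2$, each search yields $B$ with

$$\mathsf P(X\in B\cap C)\ge\epsilon e^{-T},\qquad\mathsf P(Y=j\mid X\in B\cap C)\le\tau_j+\epsilon/4.$$

Such a candidate has $\Delta(B)\ge3b/4$, so it prevents the algorithm from stopping. The probability that no search yields one is at most $\zeta b/(18k)$.

Take a union bound over both kinds of failure, all iterations and all classes. With probability at least $1-\zeta$, part (i) holds, and $\mathsf P(X\in\widehat C_j\cap H)\le\epsilon$ for every open halfspace $H$ on which $\eta_j\le\tau_j$. The complement of a $(K,\tau_j)$-polyhedron is a union of $K$ such halfspaces, which proves (ii). ∎

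*Proof of Corollary 1.* Divide (i) by $\pi_j$, and sum (ii) over $j$. ∎

*Proof of Corollary 2.* Let class 1 be the label of the intersection. Apply Theorem 2 to this class with level $\tau$ and accuracy $\epsilon'=\epsilon/(K+1)$. Predict class 1 exactly on $\widehat C_1$. The error is at most

$$(\tau+\epsilon')\mathsf P(X\notin\widehat C_1)+\tau\,\mathsf P(X\in\widehat C_1)+K\epsilon'\le\tau+\epsilon.\qquad∎$$
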